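# A Strongly Convergent Halpern-Type Method for the Split Variational Inequality Problem with a Nonlinear Operator, under a Sharp Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
We extend the strong convergence theorem of Huy, Hien and Anh for the split variational inequality problem from bounded linear operators to nonlinear operators $A$. The solution set may then be nonconvex and disconnected. The cost mappings are pseudomonotone, uniformly continuous on bounded sets, and subject to a demiclosedness condition. Suppose that a Lipschitz constant $L$ of $A'$ is known, and that some solution has a Lagrange multiplier $w$ for the nearest point problem with $L\|w\|<1$. We prove that this solution is the unique one nearest to the starting point, and that an explicit Halpern-type algorithm converges to it in norm. For linear $A$ no multiplier is needed. The constant $1$ is optimal: for any larger constant, no deterministic or randomized method based on evaluations of the cost mappings converges to the nearest solution on all such problems, even when that solution is unique.

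**Keywords** Split variational inequality problem · Nonlinear split feasibility problem · Halpern method · Strong convergence · Pseudomonotone mapping

**Mathematics Subject Classification (2020)** 47J25 · 65K15 · 90C26

## 1 Introduction

Throughout, $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ are nonempty closed convex sets, and $F_i:\mathcal H_i\to\mathcal H_i$. For a closed convex set $D$ and a mapping $G$, write
$$\mathrm{Sol}(D,G)=\{p\in D:\langle G(p),q-p\rangle\ge0\ \ \forall q\in D\}.$$
Given an operator $A$ from $\mathcal H_1$ to $\mathcal H_2$, the split variational inequality problem (SVIP) of Censor, Gibali and Reich [5] reads
$$\text{find } x^*\in S_1:=\mathrm{Sol}(C,F_1)\quad\text{with}\quad A(x^*)\in S_2:=\mathrm{Sol}(Q,F_2).$$
Its solution set is denoted by $\Omega$. The case $F_1=F_2=0$ is the split feasibility problem (SFP) of Censor and Elfving [4].

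For bounded linear $A$, a weakly convergent method for inverse strongly monotone mappings was given in [5]. Building on Kraikaew and Saejung [13], Huy, Hien and Anh [11] studied the iteration
$$\begin{cases}y^n=x^n+\delta_nA^*\big(U_n(Ax^n)-Ax^n\big),\\ x^{n+1}=\alpha_nx^0+(1-\alpha_n)V_n(y^n),\end{cases}$$
where $U_n,V_n$ are self-adaptive subgradient extragradient steps for $F_2,F_1$. Their main theorem gives $x^n\to P_\Omega(x^0)$ when $\Omega\neq\emptyset$ and each $G\in\{F_1,F_2\}$ is Lipschitz continuous, pseudomonotone on its constraint set, and satisfies
$$\limsup_{k\to\infty}\langle G(x^k),q-y^k\rangle\le\langle G(x),q-y\rangle\quad\text{for all }q,\text{ whenever }x^k\rightharpoonup x,\ y^k\rightharpoonup y.\tag{1}$$
Later work treats non-Lipschitz mappings, avoids the use of $\|A\|$, and allows several output sets; see Owolabi, Alakoya and Mewomo [17] and Alakoya and Mewomo [1]. These results keep $A$ linear, which makes $\Omega$ convex.

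Less is known for nonlinear $A$. The nonlinear SFP was studied in Euclidean spaces in [9, 14, 22], partly for radiation therapy planning. Without convexity, the guarantees known to us are local or concern stationary points. For a single equation $A(x)=b$ with $L$-Lipschitz derivative, Engl, Kunisch and Neubauer [8] obtained convergence rates for global minimizers of the Tikhonov functional under the condition
$$x^0-x^*=A'(x^*)^*w,\qquad L\|w\|<1.\tag{2}$$
Scherzer [19] analyzed an anchored Landweber iteration locally. Ramlau [18] gave a globally convergent regularization method under a more restrictive version of (2). These three papers do not involve constraint sets given implicitly by variational inequalities.

We remove the linearity of $A$ from the theorem of [11], using a different algorithm and weaker assumptions on $F_1,F_2$ (Definition 2). The algorithm converges strongly to the globally nearest solution $x^*$ in each of the following cases (Theorem 1 and Corollary 1).

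- $A$ is bounded and linear, and $\Omega\ne\emptyset$. This includes every problem covered by [11]. The same holds for operators with a known Lipschitz bound on $A'$ that are convex with respect to a suitable known cone.
- $A'$ has a known Lipschitz constant $L$, and $x^*$ has a multiplier $w$ with $L\|w\|<1$. This is the analogue of (2) for the SVIP.
- $A'$ has a known Lipschitz constant $L$, the coupling constraint has a local error bound with constant $\kappa$ at $x^*$, and $\kappa L\|x^0-x^*\|<1$.

No weak continuity of $A$ is assumed, and neither variational inequality needs an error bound. Theorem 3 shows that in the last two cases no method based on evaluations of the cost mappings can replace $1$ by a larger number.

The analysis rests on a convex Lagrangian relaxation. This is a classical device: see [6] for nearest points on quadratic varieties and [7] for the weak convexity of composite penalties. We combine it with a hybrid steepest descent scheme in the spirit of [15, 23].

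Section 2 collects the auxiliary results, and Section 3 contains the algorithm and its analysis. Section 4 proves that the constant is sharp and works out an example.

## 2 Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $P_D$ for the metric projection onto $D$, and
$$N_D(y)=\{\xi:\langle\xi,q-y\rangle\le0\ \ \forall q\in D\}$$
for the normal cone at $y\in D$.

**Lemma 1** ([3]) *The mapping $P_D$ is nonexpansive. For $x\in\mathcal H$ and $q\in D$,*
$$\langle x-P_Dx,q-P_Dx\rangle\le0,\qquad\|P_Dx-q\|^2\le\|x-q\|^2-\|x-P_Dx\|^2.$$

**Definition 1** A mapping $G:\mathcal H\to\mathcal H$ is *pseudomonotone on $D$* if, for $x,y\in D$, the inequality $\langle G(y),x-y\rangle\ge0$ implies $\langle G(x),x-y\rangle\ge0$.

We use Minty's observation that, for continuous $G$ and $p\in D$,
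$$\langle G(q),q-p\rangle\ge0\quad\forall q\in D\qquad\Longrightarrow\qquad p\in\mathrm{Sol}(D,G).\tag{3}$$
To see this, replace $q$ by $p+t(q-p)$, divide by $t$, and let $t\downarrow0$.

**Definition 2** The pair $(D,G)$ is *admissible* if the following hold.

- (R$_1$) $\langle G(q),q-p\rangle\ge0$ for all $q\in D$ and $p\in\mathrm{Sol}(D,G)$.
- (R$_2$) $G$ is uniformly continuous on bounded subsets of $\mathcal H$.
- (R$_3$) If $y^k\in D$, $y^k\rightharpoonup y$ and $\mathrm{dist}(0,G(y^k)+N_D(y^k))\to0$, then $y\in\mathrm{Sol}(D,G)$.

Pseudomonotonicity on $D$ implies (R$_1$). By (3), continuity and (R$_1$) make $\mathrm{Sol}(D,G)$ closed and convex. Condition (R$_2$) makes $G$ bounded on bounded sets. The next lemma shows that (R$_3$) covers the customary hypotheses. The argument for (c) follows Vuong [21].

**Lemma 2** *A continuous mapping $G$ satisfies* (R$_3$) *in each of these cases:*

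(a) *$G$ satisfies* (1), *which is automatic in finite dimensions;*

(b) *$G$ is monotone on $D$;*

(c) *$G$ is pseudomonotone on $\mathcal H$ and $\|G(\cdot)\|$ is weakly sequentially lower semicontinuous.*

*Proof* Let $y^k,y$ be as in (R$_3$). Then $y\in D$, and $\liminf_k\langle G(y^k),q-y^k\rangle\ge0$ for each $q\in D$. This settles (a). In case (b) it gives $\langle G(q),q-y\rangle\ge0$, and (3) applies.

In case (c) we may assume $G(y)\ne0$, so $\|G(y^k)\|$ is eventually bounded away from zero. Choose $\varepsilon_k\to0$ with $\langle G(y^k),q-y^k\rangle+\varepsilon_k\ge0$, and put $q^k=q+\varepsilon_kG(y^k)/\|G(y^k)\|^2$. Then $q^k\to q$ and $\langle G(y^k),q^k-y^k\rangle\ge0$. Hence $\langle G(q^k),q^k-y^k\rangle\ge0$. Pass to the limit and use (3). □

For $x\in\mathcal H$ and $\lambda>0$, set
$$y=P_D(x-\lambda G(x)),\quad d=x-y-\lambda(G(x)-G(y)),\quad T(x,\lambda)=\{p:\langle d,p-y\rangle\le0\}.\tag{4}$$
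This is the half-space used in projection and contraction methods [10, 20]. It equals $\mathcal H$ when $d=0$.

**Lemma 3** *Let $(D,G)$ be admissible.*

(i) *$\mathrm{Sol}(D,G)\subset T(x,\lambda)$.*

(ii) *If $x^k\rightharpoonup\bar x$, $\lambda_k\to0$ and $\mathrm{dist}(x^k,T(x^k,\lambda_k))=o(\lambda_k)$, then $\bar x\in\mathrm{Sol}(D,G)$.*

*Proof* Lemma 1 gives $d/\lambda\in G(y)+N_D(y)$. For $p\in\mathrm{Sol}(D,G)$, condition (R$_1$) therefore yields $\langle d,p-y\rangle\le\lambda\langle G(y),p-y\rangle\le0$. This proves (i).

Put $e=\lambda(G(x)-G(y))$ and $\delta=\mathrm{dist}(x,T(x,\lambda))$, so that $x-y=d+e$. If $d\neq0$, then $\delta\ge\langle d,x-y\rangle/\|d\|\ge\|d\|-\|e\|$. Thus, in all cases,
$$\|d\|\le\delta+\|e\|,\qquad\|x-y\|\le\delta+2\|e\|.$$
In (ii), the sequences $x^k$, $G(x^k)$, $y^k$ and $G(y^k)$ are bounded. Hence $e^k\to0$ and $x^k-y^k\to0$. By (R$_2$), $e^k/\lambda_k\to0$, and so $d^k/\lambda_k\to0$. Since $y^k\rightharpoonup\bar x$, condition (R$_3$) applies. □

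**Lemma 4** *Let $W\subset\mathcal H$ be closed and convex and contain the closed ball of radius $b>0$ about $0$. Let $\rho>0$, $r\in\mathcal H$ and $w=P_W(\rho r)$. Then $\|w\|\le\rho\|r\|$ and*
$$\langle w,r\rangle\ge\langle w',r\rangle-\frac{\|w'\|^2}{4\rho}\qquad\forall w'\in W.$$
*In particular, $\langle w,r\rangle\ge\max\{0,\ b\|r\|-b^2/(4\rho)\}$.*

*Proof* The norm bound follows from $P_W(0)=0$. By Lemma 1,
$$\rho\langle r,w-w'\rangle\ge\langle w,w-w'\rangle\ge-\|w'\|^2/4.$$
For the last assertion take $w'=0$ and, if $r\ne0$, $w'=br/\|r\|$. □

The following lemma takes the place of Maingé's subsequence argument [15].

**Lemma 5** *Let $a_n\ge0$, $\tau_n>0$, $\sum\tau_n=\infty$ and $\alpha_n\to0$. Suppose that*
$$a_{n+1}\le a_n+\alpha_n,\qquad a_{n+1}^2\le a_n^2-\tau_n\Delta_n,$$
*and that $a_{n_k}\to0$ along every subsequence with $\limsup_k\Delta_{n_k}\le0$. Then $a_n\to0$.*

*Proof* Fix $\varepsilon>0$. There are $c>0$ and $N$ such that, for $n\ge N$, we have $\alpha_n\le\varepsilon$, and $a_n\ge\varepsilon$ implies $\Delta_n\ge c$. Since $\sum\tau_n=\infty$, some $m\ge N$ has $a_m<\varepsilon$. Also $a_{n+1}\le\max\{a_n,2\varepsilon\}$ for all $n\ge N$. Hence $a_n\le2\varepsilon$ for $n\ge m$. □

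## 3 The Algorithm and Convergence Analysis

A nonlinear operator may be defined, or have bounded curvature, only on part of the space. We therefore fix a closed convex set $X\subset\mathcal H_1$ containing the starting point $x^0$, and put
$$\Omega=\{x\in S_1\cap X:A(x)\in S_2\}.$$
The usual SVIP has $X=\mathcal H_1$. Taking for $X$ a ball about $x^0$ that contains a solution does not change the nearest solutions. Our assumptions are as follows.

- (B$_1$) The pairs $(C,F_1)$ and $(Q,F_2)$ are admissible.
- (B$_2$) $A$ is Fréchet differentiable on an open set containing $X$, and $A'$ is bounded on bounded subsets of $X$.
- (B$_3$) A closed convex set $W\subset\mathcal H_2$ with $0\in\operatorname{int}W$ is given, such that $x\mapsto\frac12\|x\|^2+\langle w,A(x)\rangle$ is convex on $X$ for every $w\in W$.

**Remark 1** (i) For bounded linear $A$, take $X=\mathcal H_1$ and $W=\mathcal H_2$.

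(ii) If $A'$ is $L$-Lipschitz on $X$ with $L>0$, one may take $W=W_L:=\{w:\|w\|\le1/L\}$. Indeed, $x\mapsto x+A'(x)^*w$ is then monotone on $X$.

(iii) Finite products of admissible pairs are admissible, so problems with several output sets are included.

**Algorithm 1**

**Step 0.** Choose $\alpha_n,\lambda_n\in(0,1]$ and $\rho_n\ge1$ with
$$\lambda_n\to0,\quad\rho_n\to\infty,\quad\frac{\alpha_n}{\lambda_n^2}\to0,\quad\alpha_n\rho_n\to0,\quad\sum\alpha_n^2<\infty,\quad\sum\frac{\alpha_n}{\rho_n}=\infty.$$
One choice is $\alpha_n=(n+1)^{-3/4}$, $\lambda_n=(n+1)^{-1/4}$, $\rho_n=(n+1)^{1/4}$.

**Step 1.** Put $u^0=A(x^0)$ and $n=0$.

**Step 2.** Compute $v^n=P_Q(u^n-\lambda_nF_2(u^n))$ and form
$$Q_n=\{q:\langle u^n-v^n-\lambda_n(F_2(u^n)-F_2(v^n)),\,q-v^n\rangle\le0\}.$$

**Step 3.** Compute $y^n=P_C(x^n-\lambda_nF_1(x^n))$ and form
$$C_n=\{p:\langle x^n-y^n-\lambda_n(F_1(x^n)-F_1(y^n)),\,p-y^n\rangle\le0\}.$$

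**Step 4.** Compute
$$w^n=P_W\big(\rho_n(A(x^n)-u^n)\big),\qquad s^n=x^n-x^0+A'(x^n)^*w^n,$$
$$\tau_n=\frac{\alpha_n}{\max\{1,(\|s^n\|^2+\|w^n\|^2)^{1/2}\}}.$$

**Step 5.** Put
$$x^{n+1}=P_X\big(P_{C_n}(x^n)-\tau_ns^n\big),\qquad u^{n+1}=P_{Q_n}(u^n)+\tau_nw^n.$$
Increase $n$ by one and return to Step 2.

As in [11], an iteration uses one projection onto each of $C,Q$ and two evaluations of each $F_i$. The other projections are explicit when $X$ and $W$ are balls or whole spaces. Step 5 contains the Halpern term $\tau_n(x^0-x^n)$, and the normalization of $\tau_n$ is that of [2].

For $z=(x,u)\in X\times\mathcal H_2$, define
$$\mathcal L(z,w)=\tfrac12\|x-x^0\|^2+\langle w,A(x)-u\rangle,$$
$$\Phi(z)=\sup_{w\in W}\mathcal L(z,w)=\tfrac12\|x-x^0\|^2+\sigma_W(A(x)-u),$$
where $\sigma_W(r)=\sup_{w\in W}\langle w,r\rangle\in[0,\infty]$. For $w\in W$, the function $\mathcal L(\cdot,w)$ is convex and continuous, hence weakly lower semicontinuous. The function $\Phi$ is convex, and $\sigma_W$ vanishes only at $0$.

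Put $S=(S_1\cap X)\times S_2$. We call $x^*\in\Omega$ *exact* if
$$\Phi(z)>\tfrac12\|x^*-x^0\|^2\qquad\forall z\in S\setminus\{(x^*,A(x^*))\}.\tag{5}$$
Corollary 1 gives concrete sufficient conditions.

**Theorem 1** *Assume* (B$_1$)–(B$_3$), *and let $x^n,u^n$ be generated by Algorithm 1.*

(i) *If $x^*\in\Omega$ is exact, then it is the unique point of $\Omega$ nearest to $x^0$. Moreover, $x^n\to x^*$ and $u^n\to A(x^*)$.*

(ii) *Conversely, if $x^n$ converges weakly to some $x^*\in\Omega$, then* (5) *holds with $\ge$ in place of $>$. In particular, $x^*$ is a point of $\Omega$ nearest to $x^0$.*

*Proof* For $x\in\Omega$ we have $(x,A(x))\in S$ and $\Phi(x,A(x))=\frac12\|x-x^0\|^2$. The assertions about nearest points therefore follow from (5) and its nonstrict version.

In both parts put
$$z^*=(x^*,A(x^*)),\quad z^n=(x^n,u^n),\quad a_n=\|z^n-z^*\|,$$
$$r^n=A(x^n)-u^n,\quad\ell_n=\mathcal L(z^n,w^n),\quad\delta_n=\mathrm{dist}(z^n,C_n\times Q_n).$$
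Let $W$ contain the closed ball of radius $b>0$ about $0$. Lemma 4 gives
$$\ell_n\ge\tfrac12\|x^n-x^0\|^2+\max\Big\{0,\ b\|r^n\|-\frac{b^2}{4\rho_n}\Big\},\tag{6}$$
$$\ell_n\ge\mathcal L(z^n,w)-\frac{\|w\|^2}{4\rho_n}\qquad\forall w\in W.\tag{7}$$

**Step 1** *For every $p\in S$ with $\Phi(p)<\infty$,*
$$\|z^{n+1}-p\|^2\le\|z^n-p\|^2-\tfrac12\delta_n^2-2\tau_n(\ell_n-\Phi(p))+3\alpha_n^2.\tag{8}$$

The vector $g^n=(s^n,-w^n)$ is the gradient of $\mathcal L(\cdot,w^n)$ at $z^n$, and $\tau_n\|g^n\|\le\alpha_n$. Since $w^n\in W$, convexity gives
$$\langle g^n,z^n-p\rangle\ge\ell_n-\mathcal L(p,w^n)\ge\ell_n-\Phi(p).$$
Let $t^n=P_{C_n\times Q_n}(z^n)$. By Lemmas 1 and 3(i), $\|t^n-p\|^2\le\|z^n-p\|^2-\delta_n^2$. Therefore
$$\begin{aligned}\|z^{n+1}-p\|^2&\le\|t^n-\tau_ng^n-p\|^2\\&=\|t^n-p\|^2-2\tau_n\langle g^n,z^n-p\rangle+2\tau_n\langle g^n,z^n-t^n\rangle+\tau_n^2\|g^n\|^2\\&\le\|z^n-p\|^2-\delta_n^2-2\tau_n(\ell_n-\Phi(p))+2\alpha_n\delta_n+\alpha_n^2.\end{aligned}$$
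Now $2\alpha_n\delta_n\le\frac12\delta_n^2+2\alpha_n^2$ yields (8). The first line, with $p=z^*$, also gives
$$a_{n+1}\le a_n+\alpha_n.\tag{9}$$

**Step 2** *The sequence $\{z^n\}$ is bounded, $\sum\tau_n=\infty$, and $\alpha_n^2/\tau_n\to0$.*

By (B$_2$) and the mean value inequality, $A$ is bounded on bounded subsets of $X$. On the indices with $\ell_n\le\Phi(z^*)$, inequality (6) bounds $x^n$ and $r^n$, and hence $u^n$. Thus $a_n\le R$ on these indices for some $R$, and (9) gives $a_{n+1}\le R+1$. On all other indices, (8) gives $a_{n+1}^2\le a_n^2+3\alpha_n^2$. By induction,
$$a_n^2\le\max\{a_0,R+1\}^2+3\sum_{j<n}\alpha_j^2.$$
So $\{z^n\}$ is bounded. Since $\|w^n\|\le\rho_n\|r^n\|$, there is $M\ge1$ with $\|g^n\|\le M\rho_n$. Hence $\alpha_n/(M\rho_n)\le\tau_n\le\alpha_n$, and the other two claims follow from the conditions on the parameters.

**Step 3** *Proof of* (i).

Put
$$\Delta_n=\frac{\delta_n^2}{2\tau_n}+2(\ell_n-\Phi(z^*))-\frac{3\alpha_n^2}{\tau_n}.$$
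By (8), $a_{n+1}^2\le a_n^2-\tau_n\Delta_n$. Consider a subsequence with $\limsup_k\Delta_{n_k}\le0$. As $\ell_n\ge0$, we obtain
$$\delta_{n_k}^2=O(\tau_{n_k})=o(\lambda_{n_k}^2),\qquad\limsup_k\ell_{n_k}\le\Phi(z^*).\tag{10}$$
Let $\bar z$ be a weak cluster point of $\{z^{n_k}\}$. Lemma 3(ii) and the weak closedness of $X$ show that $\bar z\in S$. By (7), (10) and weak lower semicontinuity, $\mathcal L(\bar z,w)\le\Phi(z^*)$ for every $w\in W$. Thus $\Phi(\bar z)\le\Phi(z^*)$, and (5) forces $\bar z=z^*$.

Consequently $x^{n_k}\rightharpoonup x^*$, and $\liminf_k\|x^{n_k}-x^0\|\ge\|x^*-x^0\|$. On the other hand, (6) and (10) give
$$\limsup_k\Big(\tfrac12\|x^{n_k}-x^0\|^2+b\|r^{n_k}\|\Big)\le\tfrac12\|x^*-x^0\|^2.$$
It follows that $r^{n_k}\to0$ and $\|x^{n_k}-x^0\|\to\|x^*-x^0\|$. Together with weak convergence, this gives $x^{n_k}\to x^*$. Then $u^{n_k}=A(x^{n_k})-r^{n_k}\to A(x^*)$, so $a_{n_k}\to0$. By (9) and Lemma 5, $a_n\to0$.

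**Step 4** *Proof of* (ii).

Let $p\in S$ with $\Phi(p)<\infty$. By (8), the partial sums of $\sum\tau_n(\ell_n-\Phi(p))$ are bounded above. Since $\sum\tau_n=\infty$, we get $\liminf_n\ell_n\le\Phi(p)$. By (6) and $x^n\rightharpoonup x^*$,
$$\tfrac12\|x^*-x^0\|^2\le\liminf_n\ell_n\le\Phi(p).\qquad\square$$

We call $w\in\mathcal H_2$ a *multiplier* at $x^*\in\Omega$ if
$$w\in N_{S_2}(A(x^*)),\qquad x^0-x^*-A'(x^*)^*w\in N_{S_1\cap X}(x^*).\tag{11}$$
These are the Karush–Kuhn–Tucker conditions for minimizing $\frac12\|x-x^0\|^2$ over $\Omega$. For a closed convex cone $K$, let $K^\circ=\{w:\langle w,k\rangle\le0\ \forall k\in K\}$.

**Corollary 1** *Assume* (B$_1$)–(B$_3$). *In each of the following cases, $\Omega$ has a unique point $x^*$ nearest to $x^0$, and Algorithm 1 converges strongly to it.*

(a) *$\Omega\ne\emptyset$, and there is a closed convex cone $K$ such that $S_2+K\subset S_2$, $K^\circ\subset W$, and $\langle w,A(\cdot)\rangle$ is convex on $X$ for every $w\in K^\circ$.*

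(b) *Some $x^*\in\Omega$ has a multiplier $w\in\operatorname{int}W$. For $W=W_L$, this means $L\|w\|<1$.*

(c) *$W=W_L$, and some point $x^*\in\Omega$ nearest to $x^0$ satisfies*
$$\mathrm{dist}(x,\Omega)\le\kappa\,\mathrm{dist}(A(x),S_2)\quad\text{for all }x\in S_1\cap X\text{ near }x^*,\tag{12}$$
*where $\kappa L\|x^0-x^*\|<1$.*

*Proof* We verify (5).

In case (a), $\sigma_{S_2}=\infty$ outside $K^\circ$. Thus $\Omega$ is cut out of $S_1\cap X$ by the convex inequalities $\langle w,A(x)\rangle\le\sigma_{S_2}(w)$, $w\in K^\circ$. So $\Omega$ is closed and convex, and we put $x^*=P_\Omega(x^0)$. Suppose $(x,u)\in S$ and $\Phi(x,u)\le\frac12\|x^*-x^0\|^2$. Finiteness of $\sigma_W(A(x)-u)$ gives $A(x)-u\in K^{\circ\circ}=K$, so $x\in\Omega$. Hence $x=x^*$ and $\sigma_W(A(x^*)-u)=0$, that is, $u=A(x^*)$.

For (b) and (c), put $z^*=(x^*,A(x^*))$ and $d_*=\|x^*-x^0\|$. For $\vartheta\in(0,1)$, consider the convex function
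$$\Phi_\vartheta(z)=\tfrac12\|x-x^0\|^2+\vartheta\sigma_W(A(x)-u)=\tfrac{1-\vartheta}2\|x-x^0\|^2+\vartheta\Phi(z).$$
It suffices to show that $z^*$ is a local minimizer of some $\Phi_\vartheta$ on $S$. Indeed, it is then a global minimizer. By strict convexity in $x$, every minimizer has first component $x^*$, and hence equals $z^*$. Since $\Phi\ge\Phi_\vartheta$, (5) follows.

In case (b), choose $\vartheta$ with $w\in\vartheta W$. By (11) and convexity, $z^*$ minimizes $\mathcal L(\cdot,w)$ on $S$. Also $\Phi_\vartheta\ge\mathcal L(\cdot,w)$, with equality at $z^*$.

In case (c), choose $\vartheta\in(\kappa Ld_*,1)$. For $(x,u)\in S$ with $x$ near $x^*$,
$$\tfrac12d_*^2-\tfrac12\|x-x^0\|^2\le d_*(d_*-\|x-x^0\|)\le d_*\,\mathrm{dist}(x,\Omega)\le\frac\vartheta L\|A(x)-u\|.$$
Since $\sigma_W=\|\cdot\|/L$, this says $\Phi_\vartheta(x,u)\ge\Phi_\vartheta(z^*)$. □

For linear $A$, case (a) applies with $K=\{0\}$ and $W=\mathcal H_2$. By Lemma 2, this covers every problem in [11, Theorem 1 and Remark 2], without using $\|A\|$. For nonlinear $A$ in case (a), with $A'$ being $L$-Lipschitz, one may take $W=K^\circ+W_L$.

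Conditions (R$_2$) and (R$_3$) can be traded for more evaluations per iteration. The normalized steps used in case (a) below are a familiar tool in generalized monotonicity; compare [12].

**Theorem 2** *Replace* (B$_1$) *by the assumption that, for each $(D,G)\in\{(C,F_1),(Q,F_2)\}$, the mapping $G$ is continuous and either*

(a) *$G$ is pseudomonotone on the whole space, or*

(b) *$G$ is pseudomonotone on $D$, and a dense sequence $\{q_j\}$ in $D$ is given.*

*Then Theorem 1 and Corollary 1 hold with $C_n=T_n(x^n)$ and $Q_n=T_n(u^n)$, where the sets $T_n$ are constructed below for the respective pair.*

*Proof* The solution sets are again closed and convex. Apart from this, (B$_1$) was used only through Lemma 3. It is therefore enough to construct closed convex sets $T_n(x)\supset\mathrm{Sol}(D,G)$ such that
$$n_k\to\infty,\quad x^k\rightharpoonup\bar x,\quad\mathrm{dist}(x^k,T_{n_k}(x^k))\to0\quad\Longrightarrow\quad\bar x\in\mathrm{Sol}(D,G).\tag{13}$$

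(a) Fix positive integers $N_n\to\infty$, and write $N=N_n$ and $\gamma=N^{-3/4}$. Let $\widehat G=G/\|G\|$, with $\widehat G=0$ where $G=0$. Compute
$$y_0=P_D(x),\qquad y_{j+1}=P_D(y_j-\gamma\widehat G(y_j))\quad(0\le j<N).$$
Let $y$ be one of these points farthest from $x$, and put
$$T_n(x)=\{p:\|y-p\|^2\le\|x-p\|^2+N\gamma^2\}.$$
This is a half-space or the whole space. It contains every solution $p$, because $\|y_0-p\|\le\|x-p\|$ and (R$_1$) gives $\|y_{j+1}-p\|^2\le\|y_j-p\|^2+\gamma^2$. With $\delta=\mathrm{dist}(x,T_n(x))$, we have $\|y-x\|^2\le2\delta\|y-x\|+N\gamma^2$. Hence
$$\max_j\|y_j-x\|\le2\delta+N^{-1/4}.$$

In the situation of (13), all points $y_j$ computed from $x^k$ thus lie within $o(1)$ of $x^k$. In particular, $\bar x\in D$. Suppose $\bar x$ is not a solution. By (3), some $q\in D$ has $\langle G(q),\bar x-q\rangle>0$. By continuity at $q$ and boundedness of the $y_j$, there is $\eta>0$ such that, for all large $k$,
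$$\langle G(q'),y_j-q'\rangle>0\qquad\text{for all }j\text{ and all }\|q'-q\|\le\eta.$$
The contrapositive of pseudomonotonicity gives $\langle G(y_j),y_j-q'\rangle>0$. So $G(y_j)\neq0$, and the choice $q'=q+\eta\widehat G(y_j)$ yields $\langle\widehat G(y_j),y_j-q\rangle>\eta$. Therefore
$$0\le\|y_N-q\|^2\le\|y_0-q\|^2-2\eta N^{1/4}+N^{-1/2},$$
which is impossible for large $k$.

(b) Let $T_n(x)$ be a set farthest from $x$ among $D$ and the sets $\{p:\langle G(q_j),p-q_j\rangle\le0\}$, $j\le n$. By (R$_1$), each contains $\mathrm{Sol}(D,G)$. In (13), the limit $\bar x$ belongs to $D$ and to all these sets. Continuity and (3) show that it is a solution. □

For $G=0$, the projection of $x$ onto the set (4) is $P_D(x)$. Corollary 1(b) thus specializes to the nonlinear SFP as follows.

**Corollary 2** *Let $A:\mathcal H_1\to\mathcal H_2$ have an $L$-Lipschitz derivative, $L>0$. Suppose that $x^*\in C$, $A(x^*)\in Q$, and*
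$$w\in N_Q(A(x^*)),\qquad x^0-x^*-A'(x^*)^*w\in N_C(x^*),\qquad L\|w\|<1.$$
*Let $u^0,w^n,s^n,\tau_n$ be as in Algorithm 1 with $W=W_L$, and let*
$$x^{n+1}=P_C(x^n)-\tau_ns^n,\qquad u^{n+1}=P_Q(u^n)+\tau_nw^n.$$
*Then $x^n\to x^*$, and $x^*$ is the unique point of $C\cap A^{-1}(Q)$ nearest to $x^0$.*

For $C=\mathcal H_1$ and a singleton $Q$, the hypothesis is exactly (2).

## 4 Sharpness and an Example

By a *method* we mean a procedure that, in each round $n$, chooses a point, receives the exact value of $F_1$ there, and outputs some $x^n$. Its choices are measurable functions of a random seed and the answers received so far. It knows all the data except $F_1$, and its memory and computation are unrestricted. An algorithm with finitely many evaluations per iteration fits this description after repeating its outputs.

The proof below is a resisting oracle argument in the tradition of [16]. A related obstruction for optimization over implicit solution sets, for zero-respecting methods and a fixed number of iterations, appears in [24].

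**Theorem 3** *Let $\varepsilon>0$, $X=\mathcal H_1=\ell^2\times\mathbb R$, $\mathcal H_2=\mathbb R$, $Q=\{1/2\}$, $F_2=0$ and $x^0=0$. There are a closed convex set $C$, a quadratic operator $A$ with $1$-Lipschitz derivative, and a family $\mathcal F$ of monotone $4$-Lipschitz mappings satisfying* (1), *with the following properties.*

(i) *For every $F_1\in\mathcal F$, the SVIP has a unique nearest solution $x^*$. It has a multiplier with $|w|<1+\varepsilon$, and it satisfies* (12) *with $\kappa\|x^0-x^*\|<1+\varepsilon$.*

(ii) *For every method there is $F_1\in\mathcal F$ such that $\|x^n-x^*\|$ does not tend to $0$ in probability.*

*Proof* **Step 1** *Construction of the problems.*

Choose $\mu_0,\eta\in(0,1)$ with $\mu_0^{-1}+\eta^2<1+\varepsilon$. Put $\mu_j=\mu_0+(1-\mu_0)2^{-j}$ for $j\ge1$. Write $x=(y,t)$ with $y=(y_0,y_1,\dots)$, and set
$$C=\{(y,t):y_j\ge0\ \ \forall j\},\qquad A(y,t)=\tfrac12\sum_{j\ge0}\mu_jy_j^2.$$

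For $\theta\in(0,\eta)$ and $j\in\mathbb Z$, choose rational numbers $t_j^\pm$ within $2^{-j}/10$ of $\theta\pm2^{-j}$. Define $g$ by $g(\theta)=g'(\theta)=0$ and $g'(t_j^\pm)=\pm2^{-j}$, with $g'$ affine between consecutive nodes. All slopes of $g'$ lie in $[1/2,2]$, and each affine piece has rational coefficients.

Let $\varphi(s)=\max_{0\le c\le1}(cs-c^2/2)$. This function is nonnegative and vanishes exactly for $s\le0$. Its derivative is $1$-Lipschitz, with values in $[0,1]$. Given positive integers $M_k$ and compact intervals $I_k\ni\theta$ with rational endpoints, define
$$\psi_k(t)=\varphi(\mathrm{dist}(t,I_k)),\qquad h_k(y,t)=\varphi(y_k-M_k\psi_k(t)),\qquad c_k=2^{-k-1}M_k^{-2},$$
$$f_m(y,t)=g(t)+\sum_{1\le k<m}c_kh_k(y,t),\qquad m\in\{1,2,\dots,\infty\}.$$
Let $\mathcal F$ consist of all the gradients $\nabla f_m$ obtained in this way.

The derivative $\psi_k'$ is $1$-Lipschitz and bounded by $1$ in absolute value. Hence $0\le h_k\le|y_k|$, $\|\nabla h_k\|\le2M_k$, and $\nabla h_k$ is $3M_k^2$-Lipschitz. So the series of gradients converges uniformly, and $\nabla f_m$ is $4$-Lipschitz. Each of its terms depends continuously on finitely many coordinates. Thus $\nabla f_m$ maps weakly convergent sequences to strongly convergent ones, which gives (1).

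Moreover,
$$h_k+\tfrac12M_kt^2=\max_{0\le c\le1}\Big(cy_k-\tfrac12c^2+M_k\big(\tfrac12t^2-c\psi_k(t)\big)\Big)$$
is convex. Since $g-t^2/4$ is convex and $\sum c_kM_k\le1/2$, the function $f_m$ is convex. Its gradient is therefore monotone.

**Step 2** *Proof of* (i).

The set $S_1$ consists of the minimizers of $f_m$ on $C$, that is,
$$S_1=\{(y,\theta)\in C:y_k=0\text{ for }1\le k<m\}.$$
Put $i=m$ if $m<\infty$, and $i=0$ if $m=\infty$. Among the unrestricted indices, $i$ has the strictly largest weight $\mu_i$. So the unique nearest solution is $x^*=(\mu_i^{-1/2}e_i,\theta)$, where $e_i$ is the $i$th unit vector. The number $w=-1/\mu_i$ satisfies (11), and $|w|\le\mu_0^{-1}<1+\varepsilon$.

For $x=(y,\theta)\in S_1$ near $x^*$, put $s=\sqrt{2A(x)}$. Then $(y/s,\theta)\in\Omega$, so
$$\mathrm{dist}(x,\Omega)\le\frac{2\|y\|}{s(1+s)}\,\big|A(x)-\tfrac12\big|.$$
The coefficient tends to $\mu_i^{-1/2}$ as $x\to x^*$. Thus (12) holds with $\kappa=(\mu_0^{-1}+\eta^2)^{1/2}$, and $\kappa\|x^*\|\le\kappa^2<1+\varepsilon$.

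**Step 3** *For each method there is $\theta$ such that, on every problem with this $\theta$ and finite $m$, almost surely no query has $t=\theta$.*

Let $\mathcal G$ be the family of mappings
$$(y,t)\mapsto(0,p+qt)+\sum_{1\le k<m}c_k\nabla h_k(y,t),$$
where $m$ is finite, $p,q$ are rational, the $M_k$ are positive integers, and the $I_k$ are arbitrary compact intervals with rational endpoints. This family is countable and does not depend on $\theta$.

For each finite list $G_1,\dots,G_{n-1}$ in $\mathcal G$, consider the $n$th query of the method when its $j$th query is answered by $G_j$. The $t$-coordinates of these queries form a countable family of random variables, each with at most countably many atoms. Choose $\theta\in(0,\eta)$ that is an atom of none of them. Almost surely, none of them equals $\theta$.

For finite $m$, the value of $\nabla f_m$ at any point with $t\neq\theta$ agrees with that of some member of $\mathcal G$. By induction on $n$, almost surely every actual query is one of those just listed. This proves the claim.

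**Step 4** *Proof of* (ii).

Fix this $\theta$ and the corresponding $g$. We may assume that the method converges in probability to the nearest solution whenever $m<\infty$. Put $I_0=[0,1]$, $M_0=1$ and $n_0=0$.

Suppose $I_j,M_j,n_j$ have been chosen for $j<k$, and run the method on $\nabla f_k$. The nearest solution has $y_k\ge1$. So there is $n_k>n_{k-1}$ such that, with probability at least $3/4$, the output $x^{n_k}$ has $y_k>1/2$.

By Step 3, we can choose first a short interval $I_k\subset I_{k-1}$ containing $\theta$, and then $M_k\ge M_{k-1}$, so that with probability at least $3/4$ each of the first $n_k$ queries $(y,t)$ satisfies
$$M_k\psi_k(t)\ge\|y\|.\tag{14}$$

This recursion defines $f_\infty$. At a point satisfying (14), we have $\nabla h_j=0$ for every $j\ge k$. Hence, when (14) holds for the first $n_k$ queries, the runs on $\nabla f_k$ and $\nabla f_\infty$ with the same seed agree through round $n_k$.

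Therefore, on $\nabla f_\infty$, the output $x^{n_k}$ has $y_k>1/2$ with probability at least $1/2$. The nearest solution of this problem has $y_k=0$ for all $k\ge1$. Thus $\mathbb P(\|x^{n_k}-x^*\|>1/2)\ge1/2$ for every $k\geq1$. □

We close with an example, solved by hand, in which the multiplier condition holds for almost every starting point. Let $X=\mathcal H_1=\mathbb R^3$, $\mathcal H_2=\mathbb R$, and
$$C=\{x:x_3\ge0\},\qquad F_1(x)=(2+\sin\|x\|)(0,0,1)^T,$$
$$Q=[1,\infty),\qquad F_2(u)=2+\sin u,\qquad A(x)=x_1x_2.$$
The cost mappings, modeled on those of [11], are pseudomonotone and Lipschitz continuous. We have $S_1=\{x:x_3=0\}$ and $S_2=\{1\}$, so $\Omega$ is a hyperbola. Each of its two branches contains a local minimizer of the distance to $x^0$.

Here $L=1$ and $W=[-1,1]$. For $x^0=(p,q,s)^T$ and $|w|<1$, conditions (11) become $x_1+wx_2=p$ and $x_2+wx_1=q$. The constraint $x_1x_2=1$ then reads
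$$\Big(\frac{p+q}{1+w}\Big)^2-\Big(\frac{p-q}{1-w}\Big)^2=4.$$
If $|p|\ne|q|$, the left side decreases from $+\infty$ to $-\infty$ on $(-1,1)$, so there is a root in that interval. By Corollary 1(b), Algorithm 1 converges to the globally nearest solution from every such starting point, however far it is from $\Omega$. For instance, $x^0=(9/4,3/2,1)^T$ gives $w=1/2$ and $x^*=(2,1/2,0)^T$.

## 5 Conclusion

Strong convergence to the nearest solution of the SVIP does not require a linear operator or a convex solution set. For admissible cost mappings, a multiplier with $L\|w\|<1$ suffices, and no method based on evaluations of the cost mappings can work with a larger constant in general. For linear operators no multiplier is needed. In the nonlinear case the algorithm must be given a curvature bound $L$, or more generally the set $W$. It uses diminishing step sizes, and we claim no rate of convergence.
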